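\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbf M}
\newcommand{\W}{\mathbf W}
\newcommand{\I}{\mathbf I}
\newcommand{\mK}{\mathcal K}
\newcommand{\mP}{\mathcal P}
\newcommand{\mW}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\eR}{\widehat{\mathfrak R}_n^m}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\enspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
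\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Koopman Generalization Bounds for Multitask Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known Koopman bounds for deep networks with a vector-valued Sobolev terminal map give Rademacher complexity of order $A\sqrt{\Tr(\M)/n}$, where $\M$ is the task matrix and $A$ is a product of layerwise operator norms. We show that the task and layer contributions add, and that $A$ enters sublinearly. For the same invertible and injective networks, on a bounded sample in $\R^d$ and with input Sobolev order $s>d/2$, the complexity is at most of order $\bigl(\sqrt{\Tr(\M)}+\sqrt{\|\M\|}\,A^{d/(2s)}\bigr)/\sqrt n$. For invertible networks with homeomorphic activations and $d\ge2$, we determine the worst-case order jointly in $A$, $\M$, $n$, and the sample radius, with no logarithmic gap. We then prove a determinant-free bound for weights of arbitrary shape and rank. It applies whenever the terminal Sobolev order exceeds half the terminal dimension by at least one, and no smaller excess suffices in all dimensions. Finally, in the one-dimensional Brownian regime, the layerwise product can be replaced by the constant two.
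\end{abstract}

\section{Introduction}\label{sec:intro}

Most capacity bounds for deep networks multiply one factor per layer \citep{bartlett2017,golowich2020}. The product is typically exponential in the depth, so it matters with which power it appears and which other quantities it multiplies.

In the Koopman approach of \citet{hashimoto2024}, the factors are norms of composition operators between Sobolev spaces. The work closest to ours is the multitask extension by \citet{source}. Their two Sobolev theorems, for invertible and for injective weights, both read
\begin{equation}\label{eq:old}
\eR(\F)\le B_g\sqrt{\frac{\kappa_0\Tr(\M)}{n}}\;A .
\end{equation}
Here $B_g$ bounds the norm of the terminal map, $\kappa_0$ is the diagonal of the input kernel, and $A$ is the product of the layer factors. This product contains inverse determinants, and the authors leave rank-deficient weights open. We ask what the true order of the left side of \eqref{eq:old} is, and when the determinants can be dropped.

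\step{Additive viewpoint.}
The proof of \eqref{eq:old} embeds the class in a ball of the input space. This forgets that all outputs pass through one hidden map, and that composition cannot increase a supremum norm. We retain both facts by resolving the terminal kernel into scalar Gaussian bumps and applying the Koopman operators to one bump at a time. For $m$ uncoupled tasks and inputs in the unit ball of $\R^d$, the factor $A\sqrt m$ in \eqref{eq:old} becomes $\sqrt m+A^{d/(2s)}$, up to a constant. The exponent $d/(2s)$ is always less than one, and it is optimal for $d\ge2$.

\step{Rank-deficient viewpoint.}
A singular matrix has no bounded Koopman operator. The bump decomposition needs only covering numbers, however, and these stay finite when the rank drops. Whether the contributions of narrow bumps can be summed then depends on the smoothness of the terminal map. This produces a threshold below which the rate $n^{-1/2}$ fails.

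\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em]
\item \textbf{Additive, sublinear Sobolev bound.} Theorem~\ref{thm:main} strengthens both Sobolev theorems of \citet{source}. The trace term carries no layer factor and has the exact leading constant.
\item \textbf{Matching lower bound.} Theorem~\ref{thm:lower} attains the bound with three invertible layers and two fixed smooth activations, for every task matrix and sample radius.
\item \textbf{Arbitrary rank.} Theorem~\ref{thm:rank} removes all determinant, injectivity, and trace conditions. Theorem~\ref{thm:threshold} shows that its smoothness threshold cannot be lowered.
\item \textbf{Depth-free Brownian bound.} Theorem~\ref{thm:brown} removes the growth with depth from the Brownian theorem of \citet{source}.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Norm-based and covering bounds.}
\citet{bartlett2017}, \citet{golowich2020}, and \citet{shamir2026} treat coordinatewise activations with a linear output layer. Their bounds have little or no width dependence and scale with the product of the layer norms. \citet{jacot2024} cover compositions of Lipschitz Sobolev maps layer by layer, using the entropy estimate of \citet{birman1967}. We use that estimate throughout, and the same layerwise covering in Lemma~\ref{lem:hidden}. For a single output, Theorem~\ref{thm:main}(i) also follows from it by ordinary chaining, once one observes that the class is uniformly bounded. The additive multitask form and the radius-free bound need further arguments.

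\paragraph{Koopman formulations.}
The Sobolev bounds of \citet{hashimoto2024} and their vector-valued versions \citep{mohammadigohari2025,source} are linear in the layerwise product. \citet{hashimoto2024} handle non-injective weights by modifying the predictor. \citet{hashimoto2025} work in $L^2$ with a mollified model and a fixed terminal map; see also \citet{hashimoto2026}. Their constant diverges as the mollification is removed, and their non-injective bound retains a determinant on the orthogonal complement of the kernel. \citet{mohammadigohari2026trace} computes the complexity of a trace-norm ball of complete predictors. The resulting bound for a composed class is again linear in the Koopman norm. We know of no earlier matching lower bound for the classes in \eqref{eq:old}.

\paragraph{Shared representations and learned kernels.}
Additive separation of task and representation costs is known from the chain rule of \citet{maurer2016chain} and its descendants \citep{maurer2016benefit,tripuraneni2020,chu2023}. These require Lipschitz terminal maps, which a Sobolev ball of order at most $d/2+1$ does not provide, and they measure the representation by its Gaussian or Rademacher average. \citet{ying2010} and \citet{pentina2015} control learned kernels through pseudodimension; the former also reduce radial kernels to Gaussian ones. For Brownian terminal maps on ReLU representations, \citet{mucke2026} bound the cost of selecting the representation by threshold identities and by the entropy of Gram-matrix roots. Our bump decomposition plays the role of their threshold identity, which we use directly in Section~\ref{sec:brown}. Our main probabilistic tool is the matrix deviation inequality of \citet{jeong2022}.

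\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and function spaces}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $e_1,e_2,\ldots$ for the standard basis, and $[n]=\{1,\ldots,n\}$. Positive constants $c$ may change from line to line. With the unitary Fourier transform, put
\[
\|h\|_{H^s}^2=\int_{\R^d}(1+|\omega|^2)^s|\widehat h(\omega)|^2\,d\omega .
\]
For $s>d/2$, the space $H^s(\R^d)$ is a reproducing kernel Hilbert space (RKHS) of continuous functions. Its kernel $k_s$ is constant on the diagonal.

Fix a positive-definite $m\times m$ task matrix $\M$, and set
\[
\tau=\Tr(\M),\qquad \mu=\|\M\|.
\]
The kernel $k_s\M$ generates the space $H^s_\M(\R^d,\R^m)$, with squared norm $\sum_{a=1}^m\|(\M^{-1/2}g)_a\|_{H^s}^2$. The Koopman operator of a map $\phi$ is $\mK_\phi g=g\circ\phi$. It commutes with $\M^{-1/2}$, so its norm is the same on the scalar and the vector-valued spaces. When it is bounded, its adjoint sends the kernel section at $x$ to the kernel section at $\phi(x)$.

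\subsection{Vector-valued Rademacher complexity}
Fix any sample $x_1,\ldots,x_n\in\R^{d_0}$, and let $R\ge1$ satisfy $|x_i|\le R$ for all $i$. With $\xi_1,\ldots,\xi_n$ independent and uniform on $\{-1,1\}^m$, define
\[
\eR(\F)=\E\sup_{f\in\F}\frac1n\Bigl|\sum_{i=1}^n\langle\xi_i,f(x_i)\rangle\Bigr|.
\]

\subsection{Koopman representation of deep networks}\label{sec:setup}
Fix widths $d_0,\ldots,d_L$ and orders $s_l>d_l/2$. Let $\kappa_l$ be the diagonal value of $k_{s_l}$ on $\R^{d_l}$, and put
\[
\nu_l=s_l-\frac{d_l}2>0,\qquad \theta=\frac{d_0}{2s_0}\in(0,1).
\]
For a nonempty family $\mP$ of maps $\R^{d_0}\to\R^{d_L}$, let
\[
\F(\mP)=\bigl\{g\circ\Phi:\ \Phi\in\mP,\ \|g\|_{H^{s_L}_\M}\le B_g\bigr\}.
\]
Fix activations $\sigma_l:\R^{d_l}\to\R^{d_l}$ and a nonempty set $\mW$ of tuples of matrices $\W_l\in\R^{d_l\times d_{l-1}}$. The family $\mP_\mW$ consists of the hidden maps
\[
\Phi=\mathbf b_L\circ\W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ\mathbf b_1\circ\W_1,
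\qquad(\W_1,\ldots,\W_L)\in\mW,
\]
where the $\mathbf b_l$ are arbitrary translations.

\begin{assumption}[Bounded activation operators]\label{ass:act}
For each $l\in[L-1]$, the operator $\mK_{\sigma_l}$ is bounded on $H^{s_l}(\R^{d_l})$.
\end{assumption}

We recall the two settings of \citet{source}. In an \emph{invertible architecture}, all widths equal $d$, the orders are nondecreasing, the weights are invertible, and the layer factor is
\[
J_l(\W)=\frac1{|\det\W|^{1/2}}\sup_{\omega\in\R^d}
\frac{(1+|\W^\top\omega|^2)^{s_{l-1}/2}}{(1+|\omega|^2)^{s_l/2}}.
\]
In an \emph{injective architecture}, the weights are injective, $s_{l-1}\le s_l-(d_l-d_{l-1})/2$, and
\[
J_l(\W)=\frac{G_l}{\det(\W^\top\W)^{1/4}}\sup_{\omega\in\ran\W}
\Bigl(\frac{1+|\W^\top\omega|^2}{1+|\omega|^2}\Bigr)^{s_{l-1}/2}.
\]
Here $G_l$ is the norm of restriction from $H^{s_l}(\R^{d_l})$ to $H^{s_{l-1}}$ of a $d_{l-1}$-dimensional subspace. In both settings, the quantity $A$ in \eqref{eq:old} is
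\[
A(\mW)=\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|\cdot\sup_{(\W_1,\ldots,\W_L)\in\mW}\prod_{l=1}^LJ_l(\W_l).
\]
For invertible $\W$, a change of variables gives $\|h\circ\W\|_{H^s}^2=|\det\W|^{-1}\int(1+|\W^\top\omega|^2)^s|\widehat h(\omega)|^2\,d\omega$. For injective $\W$, one first restricts $h$ to the range and then uses this identity in orthonormal coordinates. Hence $\|\mK_{\W_l}\|\le J_l(\W_l)$. Translations act isometrically, and therefore
\begin{equation}\label{eq:chain}
\|\mK_\Phi\|_{H^{s_L}\to H^{s_0}}\le A(\mW)\qquad(\Phi\in\mP_\mW).
\end{equation}

\section{Sharp Vector-Valued Sobolev Koopman Bounds}\label{sec:sobolev}

\subsection{Invertible and injective networks}
The main theorem uses the architecture only through \eqref{eq:chain}. Define
\[
\Delta(A,R)=\min\bigl\{A,\ (AR^{\nu_0})^\theta\bigr\}.
\]

\begin{theorem}[Additive Sobolev bound]\label{thm:main}
Suppose that $\|\mK_\Phi\|_{H^{s_L}\to H^{s_0}}\le A$ for every $\Phi\in\mP$. There is a constant $c$, depending only on $d_0,s_0,d_L,s_L$, such that the following hold.
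\begin{enumerate}[label=(\roman*)]
\item For every sample,
\[
\eR(\F(\mP))\le B_g\sqrt{\frac{\kappa_L}n}\Bigl(\sqrt{\Tr(\M)}+c\sqrt{\|\M\|}\,(AR^{\nu_0})^{\theta}\Bigr).
\]
\item If $d_0=d_L$ and every $\Phi\in\mP$ is a homeomorphism of $\R^{d_0}$, then
\[
\eR(\F(\mP))\le B_g\sqrt{\frac{\kappa_L}n}\Bigl(\sqrt{\Tr(\M)}+c\sqrt{\|\M\|}\,\Delta(A,R)\Bigr).
\]
\item For every sample, $\eR(\F(\mP))\ge B_g\sqrt{\kappa_L/n}\,\bigl(\sqrt{\Tr(\M)}-\sqrt{2\|\M\|}\bigr)$.
\end{enumerate}
\end{theorem}

Under Assumption~\ref{ass:act}, part (i) applies with $A=A(\mW)$ to every class in Theorems~1 and~2 of \citet{source}. Part (ii) applies to invertible architectures with homeomorphic activations. This includes all activations that meet the sufficient condition in Appendix~D of that paper.

The adjoint identity for kernel sections gives
\begin{equation}\label{eq:Alow}
\kappa_L\le A^2\kappa_0 .
\end{equation}
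So the trace term of Theorem~\ref{thm:main} never exceeds the right side of \eqref{eq:old}. For fixed $R$, the ratio of the bound in (i) to \eqref{eq:old} is of order
\[
\frac1A+\frac1{A^{1-\theta}}\sqrt{\frac{\mu}{\tau}},
\]
which is exponentially small in the depth whenever $A$ is exponentially large. The bound in (ii) is at most a constant multiple of \eqref{eq:old} uniformly in $R$. By (iii), the coefficient of $\sqrt{\Tr(\M)}$ is asymptotically exact on every sample as $\tau/\mu\to\infty$.

\begin{corollary}[Common Sobolev order]\label{cor:common}
Let $d_l=d$ and $s_l=s$ for all $l$, and let $\mW$ be defined by $\|\W_l\|\le C$ and $|\det\W_l|\ge D>0$. Under Assumption~\ref{ass:act},
\[
\eR(\F(\mP_\mW))\le B_g\sqrt{\frac{\kappa_L}n}
\left[\sqrt\tau+c\sqrt\mu\,R^{\nu_0\theta}
\left(\frac{\max\{1,C\}^{d/2}}{D^{d/(4s)}}\right)^{L}
\prod_{l=1}^{L-1}\|\mK_{\sigma_l}\|^{d/(2s)}\right],
\]
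where $c$ depends only on $d$ and $s$.
\end{corollary}

\subsection{A matching lower bound}

\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge2$, $L\ge3$, and $d/2<s_0\le\cdots\le s_L$. There are smooth bi-Lipschitz diffeomorphisms $\sigma_1,\ldots,\sigma_{L-1}$ of $\R^d$ satisfying Assumption~\ref{ass:act}, and constants $A_0,c>0$ depending only on $d$ and the orders, with the following property. For all $A\ge A_0$, $R\ge1$, and $n\ge\Delta(A,R)^2$, there are a set $\mW$ consisting of one invertible weight tuple with $A(\mW)\le A$, and a sample of size $n$ in the ball of radius $R$, such that for every $m$ and $\M$,
\[
\eR(\F(\mP_\mW))\ge\frac{cB_g}{\sqrt n}\Bigl(\sqrt{\Tr(\M)}+\sqrt{\|\M\|}\,\Delta(A,R)\Bigr).
\]
\end{theorem}

Theorems~\ref{thm:main}(ii) and~\ref{thm:lower} thus determine the worst-case complexity up to constants. For a common order, the lower bound also holds for the class in Corollary~\ref{cor:common} with $L=2$ and $C=D=1$, if the activation may depend on $A$ and $R$ (Remark~\ref{rem:orth}).

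\subsection{Networks of arbitrary rank}
We now allow arbitrary widths and constrain only the operator norms of the weights. We also weaken the condition on the activations.

\begin{definition}[Regular activation]
Let $q$ be a positive integer and $r>q/2$. An activation is \emph{$(q,r)$-regular}, with constants $\lambda\ge1$ and $\beta$, if it acts separately on blocks of $q$ coordinates and each block map $\varsigma:\R^q\to\R^q$ has two properties. It is $\lambda$-Lipschitz. For every $a\in\R^q$, each component of $\varsigma(a+\cdot)-\varsigma(a)$ agrees on the unit ball with a function of $H^r(\R^q)$-norm at most $\beta$.
\end{definition}

Assumption~\ref{ass:act} implies that $\sigma_l$ is $(d_l,s_l)$-regular (Lemma~\ref{lem:regular}). Multiplying by a cutoff shows that every coordinatewise Lipschitz activation, such as ReLU, is $(1,1)$-regular, and that $\tanh$ is $(1,r)$-regular for every $r\ge1$.

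\begin{theorem}[Determinant-free bound]\label{thm:rank}
Let $L\ge2$, let $\sigma_l$ be $(q_l,r_l)$-regular with constants $\lambda_l,\beta_l$, and let $\mW$ consist of all tuples with $\|\W_l\|\le C_l$, where $C_l\ge1$. Put
\[
\alpha=\max_l\frac{q_l}{2r_l},\qquad
\gamma=\max\Bigl\{\alpha,\max_l\frac{q_l}2\Bigr\},\qquad
\bar d=\max_ld_l,\qquad
\Lambda=R\prod_{l=1}^LC_l\prod_{l=1}^{L-1}\lambda_l .
\]
If $\nu_L>\alpha$, then
\[
\eR(\F(\mP_\mW))\le B_g\sqrt{\frac{\kappa_L}n}\Bigl(\sqrt{\Tr(\M)}+c\sqrt{\|\M\|}\;\bar d\,L^{1/2+\alpha}\Lambda^{\gamma}\Bigr).
\]
The constant depends only on $d_L$, $s_L$, and the set of quadruples $(q_l,r_l,\lambda_l,\beta_l)$ that occur.
\end{theorem}

For ReLU networks the theorem requires $\nu_L>1/2$, and the product of spectral norms enters through its square root. Since $\alpha<1$ always, we also obtain the following.

\begin{corollary}[Rank-deficient Sobolev networks]\label{cor:rank}
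Under Assumption~\ref{ass:act} and $s_L\ge d_L/2+1$, the bound of Theorem~\ref{thm:rank} holds with $(q_l,r_l)=(d_l,s_l)$, for all widths and ranks. For constant width $d\ge2$, the exponent is $\gamma=d/2$.
\end{corollary}

\begin{theorem}[Necessity of terminal smoothness]\label{thm:threshold}
Let $L=2$, let all widths equal $d$, and let $\mW$ be defined by $\|\W_1\|,\|\W_2\|\le1$. In each case below there is a fixed activation such that, for infinitely many $n$, some sample in the unit ball satisfies
\[
\eR(\F(\mP_\mW))\ge cB_g\sqrt{\|\M\|}\;n^{-r\nu_L/q},
\]
with $c>0$ independent of $n$ and $\M$.
\begin{enumerate}[label=(\alph*)]
\item $q=d$, $r>q/2$ is an integer, and the activation is $(q,r)$-regular.
\item $q=d-1\ge1$, $r=\lceil s_1\rceil$, and the activation is a diffeomorphism satisfying Assumption~\ref{ass:act}.
\end{enumerate}
\end{theorem}

By (a), the rate $n^{-1/2}$ in Theorem~\ref{thm:rank} can fail as soon as $\nu_L<\alpha$. In (b), take the common order $s=d/2+\nu$. The exponent $\lceil s\rceil\nu/(d-1)$ tends to $\nu/2$ as $d\to\infty$. Hence the number $1$ in the condition $s_L\ge d_L/2+1$ cannot be replaced by any smaller constant.

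\begin{remark}[The stabilized determinant]
\citet{source} experiment with the proxy $\prod_l\|\W_l\|^{s}\det(\I+\W_l^\top\W_l)^{-1/4}$ at $s=(d+0.1)/2$, and they do not claim that it is a bound. It is not one in general. For the networks of Lemma~\ref{lem:shatter} with $R=1$, the proxy is $O(N^{s-d/2})$, while $\sqrt n\,\eR$ is at least of order $N^{d/2}$. The proxy therefore fails whenever $d/2<s<d$ and $d\ge2$. The same networks have $\Lambda=O(N)$, so the exponent $d/2$ in Corollary~\ref{cor:rank} is optimal.
\end{remark}

\section{A Depth-Free Brownian/Cameron--Martin Bound}\label{sec:brown}
In this section $R>0$ is arbitrary, the sample lies in $[-R,R]$, and the terminal kernel on that interval is $\frac12(|y|+|y'|-|y-y'|)\M$. Let $\F^{\mathrm B}(\mP)$ consist of the maps $g\circ\Phi$ with $\Phi\in\mP$ and $g$ of norm at most $B_g$ in the associated RKHS.

\begin{theorem}[Brownian bound]\label{thm:brown}
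Let $0<\rho\le R$, and let $\mP$ be any nonempty family of monotone maps $[-R,R]\to[-\rho,\rho]$ that fix zero. Then
\[
\eR(\F^{\mathrm B}(\mP))\le2B_g\sqrt{\frac{\rho\Tr(\M)}n}.
\]
\end{theorem}

The Brownian networks of \citet{source} have scalar weights $|W_l|\le C\le1$, no biases, and activations that are diffeomorphisms of $[-R,R]$ fixing zero. Their Theorem~3 gives $B_g\sqrt{R\,\Pi\,\tau/n}$ with $\Pi=C^L\prod_l\|\sigma_l'\|_\infty$. Theorem~\ref{thm:brown} applies with $\rho=R\min\{C,\Pi\}$. It is never more than twice their bound, and it stays bounded when $\Pi$ grows with the depth.

\section{Limitations}
We have not computed the constants in the Sobolev bounds. They may be exponential in the terminal dimension, and the constant in Theorem~\ref{thm:main} deteriorates as $s_0\downarrow d_0/2$. For small $A$, the explicit bound \eqref{eq:old} can be numerically better. Our radius-free estimate requires homeomorphic hidden maps, so for other architectures \eqref{eq:old} can also be better when $R$ is very large.

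The lower bounds use large biases and activations that mix coordinates. The hypotheses of \eqref{eq:old} permit both, but a particular activation may admit smaller bounds, for example by parameter counting. We do not settle the endpoint $\nu_L=\alpha$. Under Assumption~\ref{ass:act} with fixed width $d$ and common order $s$, the range $(d-1)/(2\lceil s\rceil)\le s-d/2\le d/(2s)$ is also left open.

\section{Conclusion}
In Sobolev Koopman bounds, the trace of the task matrix need not multiply any layer factor. The hidden map costs an additive term, of optimal order $\sqrt{\|\M\|/n}\,A^{d_0/(2s_0)}$ on bounded samples. Determinants can be dropped when the terminal map has one derivative beyond the continuity threshold, and in high dimension this much smoothness is needed.

\begin{thebibliography}{99}\small

\bibitem[Bartlett et~al.(2017)]{bartlett2017}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{Advances in Neural Information Processing Systems} 30, 2017.

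\bibitem[Birman and Solomjak(1967)]{birman1967}
M.~S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2(3):295--317, 1967.

\bibitem[Chu and Raginsky(2023)]{chu2023}
Y.~Chu and M.~Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

\bibitem[Edmunds and Triebel(1996)]{edmunds1996}
D.~E. Edmunds and H.~Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

\bibitem[Golowich et~al.(2020)]{golowich2020}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. \emph{Information and Inference}, 9(2):473--504, 2020.

\bibitem[Hashimoto and Iwata(2026)]{hashimoto2026}
Y.~Hashimoto and T.~Iwata. Unified generalization analysis for physics informed neural networks. arXiv:2605.13260, 2026.

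\bibitem[Hashimoto et~al.(2024)]{hashimoto2024}
Y.~Hashimoto, S.~Sonoda, I.~Ishikawa, A.~Nitanda, and T.~Suzuki. Koopman-based generalization bound: New aspect for full-rank weights. \emph{International Conference on Learning Representations}, 2024.

\bibitem[Hashimoto et~al.(2025)]{hashimoto2025}
Y.~Hashimoto, S.~Sonoda, I.~Ishikawa, and M.~Ikeda. Why high-rank neural networks generalize?: An algebraic framework with RKHSs. arXiv:2509.21895, 2025.

\bibitem[Jacot et~al.(2024)]{jacot2024}
A.~Jacot, S.~H. Choi, and Y.~Wen. How DNNs break the curse of dimensionality: Compositionality and symmetry learning. arXiv:2407.05664, 2024.

\bibitem[Jeong et~al.(2022)]{jeong2022}
H.~Jeong, X.~Li, Y.~Plan, and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. \emph{Communications on Pure and Applied Mathematics}, 75, 2022. arXiv:2001.10631.

\bibitem[Maurer(2016)]{maurer2016chain}
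A.~Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Theoretical Computer Science}, 650:109--122, 2016.

\bibitem[Maurer et~al.(2016)]{maurer2016benefit}
A.~Maurer, M.~Pontil, and B.~Romera-Paredes. The benefit of multitask representation learning. \emph{Journal of Machine Learning Research}, 17(81):1--32, 2016.

\bibitem[Mohammadigohari(2026)]{mohammadigohari2026trace}
M.~Mohammadigohari. Trace-norm geometry of composed multitask predictors. arXiv:2609.29520, 2026.

\bibitem[Mohammadigohari et~al.(2026)]{source}
M.~Mohammadigohari, T.~Borsani, and G.~Di~Fatta. Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982, 2026.

\bibitem[Mohammadigohari et~al.(2025)]{mohammadigohari2025}
M.~Mohammadigohari, G.~Di~Fatta, G.~Nicosia, and P.~M. Pardalos. On the Koopman-based generalization bounds for multi-task deep learning. arXiv:2512.19199, 2025.

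\bibitem[Mohammadigohari and M\"ucke(2026)]{mucke2026}
M.~Mohammadigohari and N.~M\"ucke. Brownian heads for deep ReLU representations: Activation mass and the cost of same-sample selection. arXiv:2609.21422, 2026.

\bibitem[Pentina and Ben-David(2015)]{pentina2015}
A.~Pentina and S.~Ben-David. Multi-task and lifelong learning of kernels. \emph{Algorithmic Learning Theory}, 2015. arXiv:1602.06531.

\bibitem[Shamir(2026)]{shamir2026}
O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem[Tripuraneni et~al.(2020)]{tripuraneni2020}
N.~Tripuraneni, M.~I. Jordan, and C.~Jin. On the theory of transfer learning: The importance of task diversity. arXiv:2006.11650, 2020.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Ying and Campbell(2010)]{ying2010}
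Y.~Ying and C.~Campbell. Rademacher chaos complexities for learning the kernel problem. \emph{Neural Computation}, 22(11):2858--2886, 2010.

\end{thebibliography}

\appendix

\section{Proofs of the Sobolev Upper Bounds}

For a set $U$ of vectors or functions, $\Ent(U,\delta)$ is the logarithm of the least number of closed supremum-norm balls of radius $\delta$ that cover $U$. The centers can be moved into $U$ at the cost of doubling $\delta$. Let $\Xi$ be the $m\times n$ matrix with columns $\xi_i$. We use three published results.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{Sobolev entropy} (\citealp{birman1967}; \citealp[Section~3.3]{edmunds1996}). Let $s>d/2$ and let $Q\subset\R^d$ be bounded. For all $b,\delta>0$,
\[
\Ent(\{h|_Q:\|h\|_{H^s}\le b\},\delta)\le c\,(b/\delta)^{d/s},
\]
where $c$ depends only on $d$, $s$, and the diameter of $Q$.
\item \emph{Dudley's inequality} \citep[Section~8.1]{vershynin2018}. Let $V$ be a nonempty subset of the Euclidean unit ball of $\R^n$, with Euclidean covering numbers $N_2(V,\epsilon)$. Its Gaussian width $w(V)=\E\sup_{v\in V}\langle G,v\rangle$, where $G$ is standard Gaussian, is at most $c\int_0^2\sqrt{\log N_2(V,\epsilon)}\,d\epsilon$.
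\item \emph{Matrix deviation} \citep[Theorem~1.1, for sign matrices]{jeong2022}. For such $V$ and every $y\ge0$, with probability at least $1-3e^{-y^2}$,
\[
\sup_{v\in V}\Bigl||\M^{1/2}\Xi v|-\sqrt\tau\,|v|\Bigr|\le c\sqrt\mu\,(w(V)+y),
\]
where $c$ is absolute. Integrating the tail bounds the second moment of the supremum by $c\mu(1+w(V)^2)$.
\end{enumerate}

\subsection{A common Rademacher estimate}
In this subsection, write $d,s,\nu,\kappa$ for $d_L,s_L,\nu_L,\kappa_L$. For $t>0$ and $z\in\R^d$, define
\[
\psi_{t,z}(y)=e^{-|y-z|^2/(2t)},\qquad
P_\nu(dt)=\frac{t^{\nu-1}e^{-t}}{\Gamma(\nu)}\,dt,\qquad
\mathsf m(dt,dz)=(\pi t)^{-d/2}\,dz\,P_\nu(dt).
\]
The first lemma records the classical Gaussian mixture formula for the Bessel kernel.

\begin{lemma}[Bump representation]\label{lem:bump}
For all $y,y'\in\R^d$,
\[
k_s(y,y')=\kappa\int e^{-|y-y'|^2/(4t)}P_\nu(dt)=\kappa\int\psi_{t,z}(y)\psi_{t,z}(y')\,d\mathsf m .
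\]
The norm $b(t)=\|\psi_{t,z}\|_{H^s}$ does not depend on $z$ and satisfies $b(t)^2\le c\,t^{-\nu}(1+t)^s$.
\end{lemma}

\begin{proof}
Insert $(1+|\omega|^2)^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t(1+|\omega|^2)}dt$ into
\[
k_s(y,y')=(2\pi)^{-d}\int(1+|\omega|^2)^{-s}e^{i\langle\omega,y-y'\rangle}d\omega .
\]
Integrating in $\omega$ gives the first identity, with $\kappa=(4\pi)^{-d/2}\Gamma(\nu)/\Gamma(s)$. The second follows from
\[
|y-z|^2+|y'-z|^2=2\Bigl|z-\frac{y+y'}2\Bigr|^2+\frac{|y-y'|^2}2 .
\]
Finally, $|\widehat\psi_{t,z}(\omega)|^2=t^de^{-t|\omega|^2}$, so $b(t)^2=t^{-\nu}\int(t+|\omega|^2)^se^{-|\omega|^2}d\omega$.
\end{proof}

To integrate over $z$, we need a deviation estimate that is small when the bump is small on the sample. The next lemma provides it.

\begin{lemma}[Self-normalized deviation]\label{lem:ratio}
Let $0<\alpha<1$, $p=1-\alpha$, and $h\ge1$. Suppose that a nonempty set $U\subset(0,1]^n$ satisfies $\Ent(U,\delta)\le h\delta^{-2\alpha}$ for $0<\delta\le1$. Then
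\[
Z(U)=\sup_{u\in U}\frac{\bigl||\M^{1/2}\Xi u|-\sqrt\tau\,|u|\bigr|}{(\sum_iu_i^p)^{1/2}}
\qquad\text{satisfies}\qquad \E Z(U)^2\le c_\alpha\,\mu h .
\]
\end{lemma}

\begin{proof}
Put $S(u)=\sum_iu_i^p$ and $V=\{u/\sqrt{S(u)}:u\in U\}$. Since $u_i^2\le u_i^p$, the set $V$ lies in the unit ball. By homogeneity and (F3), it suffices to show that $w(V)\le c_\alpha\sqrt h$.

Given $0<\epsilon\le1$, define $\delta$ by $(2\delta)^{1+\alpha}=\epsilon^2$, and take a minimal $\delta$-cover of $U$. Replace each center $v$ by the vector $\bar v$ with $\bar v_i=\max\{v_i-\delta,0\}$. If $u\in U$ is within $\delta$ of $v$, then
\[
0\le u_i-\bar v_i\le\min\{2\delta,u_i\},
\qquad\text{so}\qquad
|u-\bar v|^2\le(2\delta)^{2-p}S(u)=\epsilon^2S(u).
\]
Thus $u/\sqrt{S(u)}$ is within $\epsilon$ of $\bar v/\sqrt{S(u)}$. The latter point lies on the ray through $\bar v$ and in the unit ball. That segment depends only on $v$, and it is covered by at most $2/\epsilon$ balls of radius $\epsilon$. Hence
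\[
\log N_2(V,2\epsilon)\le4h\,\epsilon^{-4\alpha/(1+\alpha)}+\log(2/\epsilon).
\]
Because $2\alpha/(1+\alpha)<1$, the integral in (F2) is at most $c_\alpha\sqrt h$.
\end{proof}

Let $u(\Phi,t,z)\in(0,1]^n$ have coordinates $\psi_{t,z}(\Phi(x_i))$. For $j\in[n]$ and integers $\ell\ge1$, put
\[
U_{t,j,\ell}=\bigl\{u(\Phi,t,z):\ \Phi\in\mP,\ |z-\Phi(x_j)|\le\ell\sqrt t\bigr\}.
\]

\begin{lemma}[From scalar entropy to multitask complexity]\label{lem:master}
Let $0<\alpha<1$, and let $h:(0,\infty)\to[1,\infty)$ be measurable. Suppose that
\[
\Ent(U_{t,j,\ell},\delta)\le h(t)\,\ell^{d}\,\delta^{-2\alpha}
\]
for all $t,j,\ell$ and all $0<\delta\le1$. Then, with $c$ depending only on $\alpha$ and $d$,
\[
\eR(\F(\mP))\le B_g\sqrt{\frac\kappa n}\left(\sqrt\tau+c\sqrt\mu\Bigl(\int h\,dP_\nu\Bigr)^{1/2}\right).
\]
\end{lemma}

\begin{proof}
Maximizing over $g$ with the reproducing property gives
\begin{equation}\label{eq:dual}
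\eR(\F(\mP))=\frac{B_g}n\,\E\sup_{\Phi\in\mP}Y_\Phi,
\qquad
Y_\Phi^2=\sum_{i,j}k_s(\Phi(x_i),\Phi(x_j))\,\xi_i^\top\M\xi_j .
\end{equation}
Fix $\Phi$ and write $u=u(\Phi,t,z)$. By Lemma~\ref{lem:bump},
\[
Y_\Phi^2=\kappa\int|\M^{1/2}\Xi u|^2\,d\mathsf m,\qquad\int|u|^2\,d\mathsf m=n .
\]
With $p=1-\alpha$, the triangle inequality in $L^2(\mathsf m)$ yields
\begin{equation}\label{eq:mink}
\frac{Y_\Phi}{\sqrt\kappa}\le\sqrt{n\tau}+\Bigl(\sum_{j=1}^n\int Z(\{u\})^2\,u_j^p\,d\mathsf m\Bigr)^{1/2}.
\end{equation}
In the $j$th term, fix $t$ and split the $z$-integral into the shells
\[
(\ell-1)\sqrt t\le|z-\Phi(x_j)|<\ell\sqrt t,\qquad\ell\ge1 .
\]
On the $\ell$th shell, $u\in U_{t,j,\ell}$ and $u_j^p\le e^{-p(\ell-1)^2/2}$. The shell has measure at most $c\ell^d$ under $(\pi t)^{-d/2}dz$. The sum in \eqref{eq:mink} is therefore at most
\[
T=c\sum_{j=1}^n\sum_{\ell\ge1}\ell^de^{-p(\ell-1)^2/2}\int Z(U_{t,j,\ell})^2\,P_\nu(dt),
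\]
which does not depend on $\Phi$. The integrands are measurable: writing $z=\Phi(x_j)+\sqrt t\,v$ with $|v|\le\ell$ exhibits them as suprema of continuous functions of $t$. Lemma~\ref{lem:ratio} gives
\[
\E T\le cn\mu\sum_{\ell\ge1}\ell^{2d}e^{-p(\ell-1)^2/2}\int h\,dP_\nu\le cn\mu\int h\,dP_\nu .
\]
Take the supremum in \eqref{eq:mink} and use $\E\sqrt T\le\sqrt{\E T}$.
\end{proof}

\subsection{Entropy of pulled-back bumps}
Assume from now on that $\|\mK_\Phi\|\le A$ on $\mP$. Constants in the rest of this appendix depend only on $d_0,s_0,d_L,s_L$.

\begin{lemma}[Bounded samples]\label{lem:bounded}
We have $\Ent(U_{t,j,\ell},\delta)\le c\,(AR^{\nu_0}b(t)/\delta)^{2\theta}$.
\end{lemma}

\begin{proof}
The function $f=\psi_{t,z}\circ\Phi$ has $H^{s_0}$-norm at most $Ab(t)$. Since $R\ge1$,
\[
\|f(R\,\cdot)\|_{H^{s_0}}^2=R^{-d_0}\int(1+R^2|\omega|^2)^{s_0}|\widehat f(\omega)|^2d\omega\le R^{2\nu_0}A^2b(t)^2 .
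\]
The points $x_i/R$ lie in the unit ball, so (F1) applies.
\end{proof}

For a homeomorphism, a pulled-back bump is concentrated on a connected set of controlled size. This lets us dispense with $R$.

\begin{lemma}[Homeomorphisms]\label{lem:homeo}
Suppose that $d_0=d_L=d$ and that every $\Phi\in\mP$ is a homeomorphism of $\R^d$. For $0<\delta\le1$,
\[
\Ent(U_{t,j,\ell},\delta)\le cA^2(1+t)^{d/2}\bigl(1+b(t)^{2\theta}\bigr)\,\ell^d\,\delta^{-(1+\theta)} .
\]
\end{lemma}

\begin{proof}
Fix $\zeta\in C_c^\infty(\R^d)$ equal to one on $[-1,1]^d$. For $a\in\Z^d$, let $Q_a=a+[0,1]^d$ and $\|f\|_a=\|\zeta(\cdot-a)f\|_{H^{s_0}}$. Then
\begin{equation}\label{eq:local}
\sup_{Q_a}|f|^2\le\kappa_0\|f\|_a^2,\qquad\sum_{a\in\Z^d}\|f\|_a^2\le c_1\|f\|_{H^{s_0}}^2 .
\end{equation}
The first inequality follows from the reproducing property. For integer orders, the second follows from the Leibniz rule and the bounded overlap of the supports. For other orders, interpolate the linear map $f\mapsto(\zeta(\cdot-a)f)_a$ from $H^k$ to $\ell^2(H^k)$ between integer values of $k$.

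Fix $t,j,\ell,\delta$, and put $\rho=\sqrt t\max\{\ell,\sqrt{2\log(1/\delta)}\}$. Consider $\Phi\in\mP$ and $z$ with $|z-\Phi(x_j)|\le\ell\sqrt t$. Set
\[
f=\psi_{t,z}\circ\Phi,\qquad\Omega=\{x:|\Phi(x)-z|\le\rho\},\qquad S=\{a\in\Z^d:Q_a\cap\Omega\ne\emptyset\}.
\]
The set $\Omega$ is connected and contains $x_j$. Outside $\Omega$ we have $0<f\le\delta$.

\step{The number of cells.}
The function $v=\zeta((\cdot-z)/(1+\rho))$ satisfies $\|v\|_{H^{s_L}}^2\le c(1+\rho)^d$, and $v\circ\Phi=1$ on $\Omega$. Applying \eqref{eq:local} to $v\circ\Phi$ gives
\[
\#S\le N:=\lceil c_2A^2(1+\rho)^d\rceil ,
\]
where we take $c_2\ge1$.

\step{The choice of cells.}
Call two indices adjacent if their closed cells meet. Since $\Omega$ is connected, so is $S$, and $S$ contains the coordinatewise integer part of $x_j$. Traversing a spanning tree shows that $S$ is the range of a walk from that point with $2N$ steps in $\{-1,0,1\}^d$. There are therefore at most $3^{2dN}$ possible sets $S$.

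\step{The function on the cells.}
Let $\beta^2=c_1A^2b(t)^2/N\le c_1b(t)^2$, and put $\iota_a=1+\lfloor\|f\|_a^2/\beta^2\rfloor$ for $a\in S$. By \eqref{eq:local}, $\sum_{a\in S}\iota_a\le2N$. Given $S$, the list $(\iota_a)$ is determined by its partial sums, which form a subset of $[2N]$. So there are at most $2^{2N}$ lists.

Given $S$ and the list, we have $\|f\|_a^2\le\iota_a\beta^2$. By (F1), the restrictions of $f$ to the cells indexed by $S$ have a joint $\delta$-cover of logarithmic size at most
\[
\sum_{a\in S}c\,(\iota_a\beta^2/\delta^2)^\theta\le cN\,(b(t)/\delta)^{2\theta},
\]
where we used $\iota_a^\theta\le\iota_a$. Outside these cells, approximate $f$ by zero. Adding the three contributions gives
\[
\Ent(U_{t,j,\ell},\delta)\le cN\bigl(1+b(t)^{2\theta}\bigr)\delta^{-2\theta}.
\]
Finally, \eqref{eq:Alow} absorbs the ceiling in the definition of $N$, so
\[
N\le cA^2(1+t)^{d/2}\ell^d\bigl(1+\log(1/\delta)\bigr)^{d/2}\le cA^2(1+t)^{d/2}\ell^d\delta^{-(1-\theta)} .\qedhere
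\]
\end{proof}

\subsection{Proof of the main theorem and its corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bump}, $b(t)^{2\theta}=O(t^{-\nu_L\theta})$ near zero, and $b(t)$ grows at most polynomially at infinity. Since $\theta<1$,
\[
\int(1+t)^{d_L/2}\bigl(1+b(t)^{2\theta}\bigr)P_{\nu_L}(dt)<\infty .
\]

For (i), use Lemma~\ref{lem:bounded} to apply Lemma~\ref{lem:master} with $\alpha=\theta$ and $h(t)=1+c(AR^{\nu_0}b(t))^{2\theta}$. By \eqref{eq:Alow} and $R\ge1$, we have $\int h\,dP_{\nu_L}\le c(AR^{\nu_0})^{2\theta}$.

For (ii), use Lemma~\ref{lem:homeo} to apply Lemma~\ref{lem:master} with $\alpha=(1+\theta)/2$ and $h(t)=1+cA^2(1+t)^{d_L/2}(1+b(t)^{2\theta})$. Now $\int h\,dP_{\nu_L}\le cA^2$. Take the smaller of the resulting bound and the bound in (i).

For (iii), fix one $\Phi$ in \eqref{eq:dual}. Then $\E Y_\Phi^2=n\kappa_L\tau$. The Gram matrix $(k_{s_L}(\Phi(x_i),\Phi(x_j)))_{ij}$ has norm at most its trace $n\kappa_L$. Hence $Y_\Phi$ is a convex $\sqrt{n\kappa_L\mu}$-Lipschitz function of the $mn$ signs. Let $v$ be a subgradient at $\Xi$. Replacing the sign $\xi_{ia}$ by an independent copy $\xi'_{ia}$ decreases $Y_\Phi$ by at most $|v_{ia}|\,|\xi_{ia}-\xi_{ia}'|$. The one-sided Efron--Stein inequality gives $\operatorname{Var}Y_\Phi\le2\E|v|^2\le2n\kappa_L\mu$. Therefore
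\[
\E Y_\Phi\ge\sqrt{\E Y_\Phi^2}-\sqrt{\operatorname{Var}Y_\Phi}\ge\sqrt{n\kappa_L}\bigl(\sqrt\tau-\sqrt{2\mu}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:common}]
Each layer has $J_l(\W_l)\le\max\{1,C\}^sD^{-1/2}$. Substitute this into \eqref{eq:chain} and apply Theorem~\ref{thm:main}(i).
\end{proof}

\section{Proof of the Matching Lower Bound}\label{app:lower}

We use the following standard criterion. Let $\sigma$ be a smooth diffeomorphism of $\R^d$ whose derivatives of orders $1,\ldots,r$ are bounded and whose Jacobian determinant is bounded away from zero. The chain rule and a change of variables show that $\mK_\sigma$ is bounded on $L^2$ and on $H^r$. By interpolation, it is bounded on $H^s$ for $0\le s\le r$.

\subsection{A shattering network}
Let $d\ge2$. Choose $\chi:\Z^d\to\{0,1\}$ so that every finite binary pattern occurs in $\chi$ up to translation. This is possible because the countably many patterns can be placed in disjoint boxes. Let $\zeta$ be smooth and supported in the ball of radius $1/3$, with $\zeta(0)=1$. Choose $\eta\in(0,1)$ with $\eta\sup|\nabla\zeta|\le1/2$, and a smooth $1$-periodic function $\varpi$ with $\varpi(0)=0$ and $\varpi(\eta)=2$. Define
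\[
\sigma_1(y)=y+\eta\sum_{a\in\Z^d}\chi(a)\zeta(y-a)\,e_1,\qquad\sigma_2(y)=y+\varpi(y_1)\,e_2 .
\]
The first map is the identity plus a $1/2$-Lipschitz map, and the second is a shear. Both are bi-Lipschitz diffeomorphisms that meet the criterion above for every $r$. If $L>3$, take all later weights and activations to be identities. Put
\[
c_0=d^{\nu_0/2}\|\mK_{\sigma_1}\|\,\|\mK_{\sigma_2}\| .
\]
As in \eqref{eq:Alow}, both norms are at least one, so $c_0\ge1$.

\begin{lemma}[Shattering a grid]\label{lem:shatter}
Let $N\ge R\ge1$ with $N$ an integer, and let $\mW$ consist of the tuple
\[
\W_1=\frac{\sqrt d\,N}R\,\I,\qquad
\W_2=\operatorname{diag}(1,N^{-1},\ldots,N^{-1}),\qquad
\W_3=\operatorname{diag}(N^{-1},1,\ldots,1).
\]
Then $A(\mW)\le c_0N^{s_0}R^{-\nu_0}$. For every $n\ge N^d$, there is a sample in the ball of radius $R$ on which
\[
\eR(\F(\mP_\mW))\ge cB_g\sqrt{\mu N^d/n}
\]
for every $\M$, where $c>0$ depends only on $d$ and $s_L$.
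\end{lemma}

\begin{proof}
The orders are nondecreasing, $\W_1$ is an expanding scalar matrix, and $\W_2,\W_3$ have norm one. Hence
\[
J_1(\W_1)\le(\sqrt d\,N/R)^{\nu_0},\qquad J_2(\W_2)\le N^{(d-1)/2},\qquad J_3(\W_3)\le N^{1/2},
\]
and later factors equal one. Since $\nu_0+d/2=s_0$, this proves the first claim.

For $j\in\{0,\ldots,N-1\}^d$, let $x^{(j)}=\W_1^{-1}j$, so that $|x^{(j)}|\le R$. Given $a\in\Z^d$, let $\Phi_a$ be the hidden map with first bias $a$, second bias $-\W_2a$, and all other biases zero. Write $\chi_j=\chi(j+a)$. The point $x^{(j)}$ is mapped to $j+a+\eta\chi_je_1$ after $\sigma_1$, and it enters $\sigma_2$ as $(j_1+\eta\chi_j,j_2/N,\ldots,j_d/N)$. Therefore
\[
\Phi_a(x^{(j)})=\frac{j+\eta\chi_je_1}N+2\chi_je_2\ \in\ [0,1]^d+2\chi_je_2 .
\]
Fix $g_0\in C_c^\infty(\R^d)$ equal to $-1$ on $[0,1]^d$ and to $1$ on $[0,1]^d+2e_2$. Let $v$ be a unit vector with $\M v=\mu v$. The terminal map $g=B_g\sqrt\mu\,g_0v/\|g_0\|_{H^{s_L}}$ has norm $B_g$. As $a$ varies, $g_0\circ\Phi_a$ takes every sign pattern on the $N^d$ grid points.

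Form the sample from the grid points, repeating each at least $\lfloor n/N^d\rfloor\ge n/(2N^d)$ times. Khintchine's inequality gives
\[
\eR(\F(\mP_\mW))\ge\frac{B_g\sqrt\mu}{n\|g_0\|_{H^{s_L}}}\sum_j\E\Bigl|\sum_{i:\,x_i=x^{(j)}}\langle\xi_i,v\rangle\Bigr|
\ge\frac{cB_g\sqrt\mu}n\,N^d\sqrt{\frac n{N^d}} .\qedhere
\]
\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $A_0=2^{s_0}c_0$ and
\[
R'=\min\{R,(A/A_0)^{2/d}\}\ge1,\qquad T=\bigl(A(R')^{\nu_0}/c_0\bigr)^{1/s_0},\qquad N=\lfloor T\rfloor .
\]
Since $A\ge A_0(R')^{d/2}$, we have $T\ge2R'$, and hence $N\ge T/2\ge R'$. The identity $\theta(1+2\nu_0/d)=1$ gives
\[
c_0^\theta\,T^{d/2}=\bigl(A(R')^{\nu_0}\bigr)^\theta=\min\bigl\{(AR^{\nu_0})^\theta,\ A_0^{\theta-1}A\bigr\}.
\]
Thus $c\Delta(A,R)\le N^{d/2}\le\Delta(A,R)$, and in particular $n\ge N^d$. Lemma~\ref{lem:shatter} with radius $R'$ gives $A(\mW)\le A$ and
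\[
\sqrt\mu\,\Delta(A,R)\le c\sqrt n\,\eR(\F(\mP_\mW))/B_g .
\]
Theorem~\ref{thm:main}(iii) gives $\sqrt\tau\le\sqrt{2\mu}+\sqrt{n/\kappa_L}\,\eR(\F(\mP_\mW))/B_g$. Since $\Delta(A,R)\ge1$, these two inequalities imply the theorem.
\end{proof}

\begin{remark}[Orthogonal weights]\label{rem:orth}
For a common order, the single activation $\sigma=\W_3\circ\sigma_2\circ\W_2\circ\sigma_1\circ\W_1$ has $\|\mK_\sigma\|\le A$. The shear $\sigma_2$ commutes with translation by $\W_2a$, whose first coordinate is an integer. Hence $\Phi_a(x)=\sigma(x+\W_1^{-1}a)-\W_3\W_2a$. All the maps $\Phi_a$ are therefore hidden maps of a two-layer network with identity weights.
\end{remark}

\section{Proofs for Networks of Arbitrary Rank}

For $s>d/2$ and $\nu=s-d/2$, put $\varphi(\epsilon)=\int(1-e^{-\epsilon^2/(4t)})P_\nu(dt)$. This function is strictly increasing on $[0,\infty)$, and Lemma~\ref{lem:bump} gives
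\begin{equation}\label{eq:metric}
\|k_s(\cdot,y)-k_s(\cdot,y')\|_{H^s}^2=2k_s(0,0)\,\varphi(|y-y'|).
\end{equation}
The integrand is comparable to $\min\{1,\epsilon^2/t\}$. Splitting the integral at $t=\epsilon^2$ shows that, for $0<\epsilon\le1/2$ and up to constants depending on $\nu$,
\begin{equation}\label{eq:phi}
\varphi(\epsilon)\asymp
\begin{cases}
\epsilon^{2\nu},&\nu<1,\\
\epsilon^2\log(1/\epsilon),&\nu=1,\\
\epsilon^2,&\nu>1.
\end{cases}
\end{equation}

\subsection{Regularity of admissible activations}

\begin{lemma}[Koopman boundedness implies regularity]\label{lem:regular}
If $s>d/2$ and $\mK_\sigma$ is bounded on $H^s(\R^d)$, then $\sigma$ is $(d,s)$-regular.
\end{lemma}

\begin{proof}
Apply $\mK_\sigma^*$ to a difference of kernel sections. By \eqref{eq:metric},
\[
\varphi(|\sigma(y)-\sigma(y')|)\le\|\mK_\sigma\|^2\varphi(|y-y'|).
\]
By \eqref{eq:phi}, $\liminf_{\epsilon\downarrow0}\varphi(\lambda\epsilon)/\varphi(\epsilon)\ge c\lambda^{2\min\{\nu,1\}}$ for all $\lambda\ge1$, with $c$ independent of $\lambda$. Choose $\lambda$ so that this exceeds $\|\mK_\sigma\|^2$. Since $\varphi$ is strictly increasing, $|\sigma(y)-\sigma(y')|\le\lambda|y-y'|$ whenever $|y-y'|$ is below a fixed positive threshold. Subdividing segments shows that $\sigma$ is $\lambda$-Lipschitz on $\R^d$.

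Choose $v_i\in C_c^\infty(\R^d)$ with $v_i(y)=y_i$ for $|y|\le\lambda$. On the unit ball, the $i$th component of $\sigma(a+\cdot)-\sigma(a)$ equals $v_i(\sigma(a+\cdot)-\sigma(a))$. The $H^s$-norm of this function is at most $\|\mK_\sigma\|\,\|v_i\|_{H^s}$, uniformly in $a$.
\end{proof}

\subsection{Proof of the determinant-free bound}

\begin{lemma}[Entropy of centered hidden maps]\label{lem:hidden}
In the setting of Theorem~\ref{thm:rank}, let $\mP_0$ consist of the maps $\Phi-\Phi(0)$ with $\Phi\in\mP_\mW$, restricted to the ball of radius $R$. For the supremum of the Euclidean distance and $0<\epsilon\le1$,
\[
\Ent(\mP_0,\epsilon)\le c\,\bar d^{\,2}L^{1+2\alpha}\Lambda^{2\gamma}\epsilon^{-2\alpha}.
\]
\end{lemma}

\begin{proof}
We first cover the translates of one activation and then compose the covers.

\step{One block.}
Let $\varsigma$ be a block map of a $(q,r)$-regular activation, let $\rho\ge1$, and let $0<\eta\le1$. We claim that the maps $\varsigma_a=\varsigma(a+\cdot)-\varsigma(a)$, $a\in\R^q$, have $\eta$-entropy at most $c\rho^q\eta^{-q/r}$ on the ball of radius $\rho$.

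Every point of this ball is within distance one of the grid $G=q^{-1/2}\Z^q\cap[-\rho,\rho]^q$, and $\#G\le c\rho^q$. Round the values of $\varsigma_a$ on $G$ to the lattice $\eta q^{-1/2}\Z^q$, with error at most $\eta/2$. The value at the origin is zero, and rounded values at neighboring grid points differ by at most $\lambda+1$. Following a spanning tree of $G$, we find at most $(c/\eta)^{q\#G}$ rounded lists. For each $y\in G$, the increment $\varsigma_a(y+\cdot)-\varsigma_a(y)$ equals $\varsigma_{a+y}$. By regularity and (F1), these increments have $(\eta/2)$-entropy at most $c\eta^{-q/r}$ on the unit ball. Summing over $G$ proves the claim.

\step{One activation.}
Cover each of the at most $d_l$ blocks of $\sigma_l$ to precision $\eta/\sqrt{d_l}$. Since $q_l/r_l\le2\alpha<2$, the maps $\sigma_l(a+\cdot)-\sigma_l(a)$ have $\eta$-entropy at most
\begin{equation}\label{eq:actent}
c\,\bar d^{\,2}\rho^{q_l}\eta^{-2\alpha}
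\end{equation}
on the ball of radius $\rho$. After enlarging $c$, we may take the centers to be maps of the same form.

\step{Composition.}
Center each activation at the vector it receives when the network input is zero. Then $\Phi-\Phi(0)=F_{2L-1}\circ\cdots\circ F_1$, where the factors are alternately weight matrices and centered activations. Each factor fixes zero and has a prescribed Lipschitz bound $C_l$ or $\lambda_l$, which is at least one. Let $\rho_i\in[1,\Lambda]$ be $R$ times the product of the bounds preceding $F_i$. The input of $F_i$ lies in the ball of radius $\rho_i$, and the composition of the later factors is $(\Lambda/\rho_i)$-Lipschitz.

Replace the factors one at a time by centers of the same type, approximating $F_i$ on that ball to precision $\eta_i=\epsilon\rho_i/(2L\Lambda)$. The total error is at most $\epsilon$. By \eqref{eq:actent}, an activation contributes entropy at most
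\[
c\,\bar d^{\,2}\rho_i^{q_l}(\Lambda/\rho_i)^{2\alpha}(L/\epsilon)^{2\alpha}\le c\,\bar d^{\,2}\Lambda^{2\gamma}(L/\epsilon)^{2\alpha}.
\]
For a matrix, precision $\epsilon/(2L\Lambda)$ in operator norm suffices. Since $C_l\le\Lambda$, the volume bound gives entropy at most $\bar d^{\,2}\log(1+4L\Lambda^2/\epsilon)$, which obeys the same estimate. Sum over the $2L-1$ factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank} and Corollary~\ref{cor:rank}]
An element of $U_{t,j,\ell}$ has coordinates
\[
u_i=\exp\Bigl(-\tfrac12\bigl|t^{-1/2}(\Phi(x_i)-\Phi(x_j))-v\bigr|^2\Bigr),\qquad|v|\le\ell .
\]
These depend on $\Phi$ only through $\Phi-\Phi(0)$, and $y\mapsto e^{-|y|^2/2}$ is $1$-Lipschitz. We obtain a $\delta$-cover by covering $\mP_0$ to precision $\delta\min\{1,\sqrt t\}/4$ and the ball $|v|\le\ell$ to precision $\delta/2$. The second cover has logarithmic size at most $d_L\log(1+4\ell/\delta)\le c\ell\delta^{-2\alpha}$. By Lemma~\ref{lem:hidden}, the hypothesis of Lemma~\ref{lem:master} holds with
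\[
h(t)=c\,\bar d^{\,2}L^{1+2\alpha}\Lambda^{2\gamma}(1+t^{-\alpha}).
\]
The integral $\int t^{-\alpha}P_{\nu_L}(dt)$ is finite because $\nu_L>\alpha$. This proves the theorem. The corollary follows from Lemma~\ref{lem:regular} and $\alpha<1\le\nu_L$.
\end{proof}

\subsection{Proof of the smoothness threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\zeta\in C_c^\infty(\R^q)$ be supported in the ball of radius $1/3$, with $\zeta(0)=1$. For each integer $N\ge2$ and each $S\subset\{0,\ldots,N-1\}^q$, put
\[
\phi_{N,S}(y)=N^{-r}\sum_{j\in S}\zeta(\sqrt q\,Ny-j).
\]
These functions are supported in the ball of radius two, and their derivatives up to order $r$ are bounded uniformly in $N$ and $S$. Assign distinct points $a_{N,S}\in5\Z e_1$ to the countably many pairs, and set $\phi=\sum_{N,S}\phi_{N,S}(\cdot-a_{N,S})$. Then $\phi$ is smooth, with bounded derivatives up to order $r$. At the points $y^{(j)}=j/(\sqrt q\,N)$ of the unit ball, $j\in\{0,\ldots,N-1\}^q$,
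\[
\phi(y^{(j)}+a_{N,S})=N^{-r}\mathbf 1_S(j).
\]

In case (a), take $\sigma_1(y)=\phi(y)e_d$, identity weights, and the sample $(y^{(j)})_j$. This activation is $(q,r)$-regular. In case (b), take $\sigma_1(y,y_d)=(y,y_d+\phi(y))$, the weights $\W_1=\I$ and $\W_2=e_de_d^\top$, and the sample $((y^{(j)},0))_j$. This shear satisfies Assumption~\ref{ass:act} by the criterion in Appendix~\ref{app:lower}.

In both cases $n=N^q$, and varying the first bias realizes every map from the sample to $\{0,\epsilon e_d\}$, where $\epsilon=N^{-r}$. Let $g_0$ be $k_{s_L}(\cdot,\epsilon e_d)-k_{s_L}(\cdot,0)$, normalized to unit norm. By \eqref{eq:metric} and \eqref{eq:phi},
\[
g_0(\epsilon e_d)=-g_0(0)=\sqrt{\kappa_L\varphi(\epsilon)/2}\ge c\,\epsilon^{\nu_L}.
\]
Take $g=B_g\sqrt\mu\,g_0v$, where $v$ is a unit vector with $\M v=\mu v$, and choose $S$ according to the signs of $\langle\xi_i,v\rangle$. Khintchine's inequality gives
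\[
\eR(\F(\mP_\mW))\ge cB_g\sqrt\mu\,\epsilon^{\nu_L}\,\E|\langle\xi_1,v\rangle|\ge cB_g\sqrt\mu\,n^{-r\nu_L/q}.\qedhere
\]
\end{proof}

\section{Proof of the Brownian/Cameron--Martin Bound}

\begin{proof}[Proof of Theorem~\ref{thm:brown}]
The scalar kernel equals $\min\{|y|,|y'|\}$ when $yy'\ge0$, and zero otherwise. It can therefore be written as
\[
\int_0^\infty\bigl(\mathbf 1_{y>t}\mathbf 1_{y'>t}+\mathbf 1_{y<-t}\mathbf 1_{y'<-t}\bigr)\,dt .
\]
Identity \eqref{eq:dual} holds for this kernel, with
\[
Y_\Phi^2=\int_0^\rho\Bigl(\Bigl|\sum_{i:\,\Phi(x_i)>t}\M^{1/2}\xi_i\Bigr|^2+\Bigl|\sum_{i:\,\Phi(x_i)<-t}\M^{1/2}\xi_i\Bigr|^2\Bigr)dt .
\]
Order each of the sets $I_\pm=\{i:\pm x_i>0\}$ by decreasing $|x_i|$. Let $S_\pm$ be the largest norm of $\sum_i\M^{1/2}\xi_i$ over initial segments of $I_\pm$. Since $\Phi$ is monotone and fixes zero, one of the two index sets in the integrand is an initial segment of $I_+$, and the other is an initial segment of $I_-$. Hence $\sup_\Phi Y_\Phi^2\le\rho(S_+^2+S_-^2)$. Doob's $L^2$ maximal inequality gives $\E S_\pm^2\le4\tau\,\#I_\pm$. By Jensen's inequality, $\E\sup_\Phi Y_\Phi\le2\sqrt{\rho n\tau}$, which proves the theorem.
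\end{proof}

\end{document}
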